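\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}[lem]{Proposition}
\newtheorem{theo}[lem]{Theorem}
\newcommand{\E}{\mathbb{E}\,}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1:}\ }
\newcommand{\eop}{\hfill$\rule{2mm}{2mm}$\medskip}

\begin{document}

\title{Sharp Tail Bounds and Exact Large Deviations for Randomized Game Tree Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the number of leaves read by Snir's randomized algorithm on a complete binary AND/OR tree with $n=4^k$ leaves. Its worst case mean is of order $n^\alpha$, $\alpha\doteq0.754$. For a worst case input, Ali Khan and Neininger bounded the probability of a deviation $tn^\alpha$ from the mean by $\exp(-\mathrm{const}\,t^p)$ for each $1<p<\kappa=1/(1-\alpha)$. We prove the bound $\exp(-Lt^\kappa)$ for every input, with an exponent and a constant that are both best possible for the right tail, uniformly in $n$ and $t$. For the worst case input we also find the large deviation probabilities up to a factor $1+o(1)$, on both sides and uniformly up to the ends of the support. This gives exact asymptotics for the two tails of the limit law, and we show that both oscillate. The results extend to complete $m$-ary trees.
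\end{abstract}

\section{Introduction}
This paper is concerned with the tails of the running time of the game tree algorithm of Snir (1985). Consider a complete binary tree of height $2k$, $k\ge1$, with $\wedge$-gates at the even depths and $\vee$-gates at the odd depths. Its $n=2^{2k}$ leaves carry an input $v\in\{0,1\}^n$. To evaluate a gate, the algorithm evaluates its children recursively in uniformly random order and stops as soon as the value of the gate is known. The cost $C(v)$ is the number of leaves read while the root is evaluated.

Saks and Wigderson (1986) showed that $\max_v\E C(v)$ has order $n^\alpha$, where $\alpha=\log_2((1+\sqrt{33})/4)$, and that no zero-error algorithm does better. Karp and Zhang (1995) described the cost on regular inputs by a $2$-type branching process and proved subgaussian tails. Ali Khan and Neininger (2004) found an input $v^\star$ whose cost is maximal in stochastic order, and showed that $C(v^\star)/n^\alpha$ has a limit $C$ in distribution. Their main result, Theorem 3.6, is
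\begin{equation}\label{old}
\P\left(\frac{C(v^\star)-\E C(v^\star)}{n^\alpha}>t\right)\le\exp(-L_p\,t^p),\qquad 1<p<\kappa:=\frac1{1-\alpha}\doteq4.06,
\end{equation}
with constants $L_p>0$ that tend to $0$ as $p\uparrow\kappa$. For more on tail bounds for random recursions see Ali Khan (2006) and R\"uschendorf and Schopp (2007).

The exponent $\kappa$ itself is familiar from branching processes with bounded offspring. For one type, bounds with the corresponding exponent are given by Karp and Zhang (1995) and Fernley and Jacob (2023), and logarithmic tail asymptotics for the limit by Biggins and Bingham (1993). Exact asymptotics for one type are due to Flajolet and Odlyzko (1984), Fleischmann and Wachtel (2009), and Abraham and Delmas (2019). For several types, the closest results we know are logarithmic. Jones (2004) finds the leading term of the logarithm of both tails of the limit. Tan (2025) determines lower deviation probabilities in the B\"ottcher case up to constant factors in the exponent.

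We improve (\ref{old}) in two ways. First, Theorem \ref{T1} gives the inequality at $p=\kappa$ with the \emph{best possible constant}, and gives it for \emph{every input}, centered at its own mean. A general input does not lead to a Galton--Watson process. The proof is an induction over the tree that loses nothing in the constant. Second, Theorem \ref{T2} replaces the inequality for $v^\star$ by an \emph{asymptotic equality} with an error term. It covers both tails, up to the extreme costs $\sqrt n$ and $n$. Theorem \ref{T3} derives from it the exact tails of $C$.

The idea of bounding the moment generating function by induction comes from Ali Khan and Neininger. For the asymptotics we adapt to two types the combination of B\"ottcher functions and the saddle point method used by Flajolet and Odlyzko and by Fleischmann and Wachtel. The second type contributes an extra factor to the right tail, given by an alternating series.

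Section 2 describes the worst case, and section 3 states the results. Sections 4 and 5 collect what we need about the branching process and its generating functions. The proofs are in section 6, and section 7 treats $m$-ary trees. To avoid repetition, sections 2 and 4--6 are written for trees of any degree $m\ge2$, with $n=m^{2k}$ leaves.

\section{Types and worst case input}
Define the \emph{type} of a node to be its value if its depth is even, and one minus its value otherwise. An internal node has type $1$ exactly if all its children have type $0$, and the algorithm stops at the first child of type $1$. Let $v^\star$ be an input for which the root has type $1$ and each internal node of type $0$ has exactly one child of type $1$. Up to the order of children, this is the worst case input of Ali Khan and Neininger.

On this input let $A_h$ and $B_h$ be the costs of a node of height $h$ and type $1$ and $0$, respectively. Then $C(v^\star)\stackrel d=A_{2k}$, $A_0=B_0=1$, and
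\begin{equation}\label{AB}
A_{h+1}\stackrel d=\sum_{i=1}^mB_h^{(i)},\qquad B_{h+1}\stackrel d=A_h+\sum_{i=1}^UB_h^{(i)}.
\end{equation}
Here $U$ is uniform on $\{0,\dots,m-1\}$, the $B_h^{(i)}$ are copies of $B_h$, and all variables on the right are independent.

On an arbitrary input, the cost of a node of height $h$ is stochastically at most $A_h$ if it has type $1$, and at most $B_h$ if it has type $0$. This follows by induction on $h$. Indeed, at a node of type $0$ exactly one child of type $1$ is evaluated. The evaluated children of type $0$ precede any fixed child of type $1$, and the number of predecessors of a fixed child is distributed as $U$.

\section{Results}
In this section $m=2$. Put $q=1/\alpha\doteq1.33$ and $\kappa'=1/(2\alpha-1)\doteq1.97$. For real $s$ define
\[
a_0=b_0=s,\qquad a_{h+1}=2b_h,\qquad b_{h+1}=a_h+\log\frac{1+e^{b_h}}2 .
\]
The results are expressed by two functions $\Lambda$ and $Q$. For $s>0$ let
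\[
\Lambda(s)=s+\frac13\sum_{h\ge0}2^{-h}\log\frac{1+e^{-b_h}}2,\qquad
Q(s)=\frac23\log2+\frac23\sum_{h\ge0}(-1)^h\log(1+e^{-b_h}),
\]
and for $s<0$ let
\[
\Lambda(s)=s+\sum_{h\ge0}2^{-h}\log\frac{1+e^{b_{2h}}}2,\qquad Q(s)=\log4 .
\]
We begin with the moment generating function. Let $K=\sup_{s>0}\Lambda(s)/s^q$.

\begin{pro}\label{P}
We have $0.7\le K\le0.8$. For all $k\ge1$, $v\in\{0,1\}^n$ and real $s\ne0$,
\[
\log\E\exp\big(s(C(v)-\E C(v))\big)\le n\Lambda(|s|)\le Kn|s|^q .
\]
\end{pro}

This yields the sharp form of (\ref{old}).

\begin{theo}\label{T1}
Let $L=(1-\alpha)(\alpha/K)^{\kappa-1}$, so that $0.2<L<0.31$. For all $k\ge1$, $v\in\{0,1\}^n$ and $t>0$,
\begin{equation}\label{new}
\P\left(\frac{C(v)-\E C(v)}{n^\alpha}>t\right)\le\exp(-Lt^\kappa),
\end{equation}
and likewise $\P(C(v)-\E C(v)<-tn^\alpha)\le\exp(-Lt^\kappa)$. Even for $v=v^\star$, inequality (\ref{new}) fails for some $k$ and $t$ if $L$ is increased, or if $\kappa$ is increased and $L$ is replaced by any positive constant.
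\end{theo}

We shall see that $\Lambda''>0$, and that $\Lambda'$ maps $(0,\infty)$ onto $(0,1)$ and $(-\infty,0)$ onto $(1,\infty)$. Hence a rate function $I$ is defined on $(0,1)\cup(1,\infty)$ by
\[
I(x)=sx-\Lambda(s),\qquad\text{where }\Lambda'(s)=x .
\]
For integers $d\ge1$ let $S(d)=\sqrt{2\pi d}\,d^de^{-d}/d!=1+O(1/d)$. The next theorem has the form of the expansion of Bahadur and Ranga Rao (1960) for independent summands.

\begin{theo}\label{T2}
There is $t_0>1$ with the following property. For an integer $j$ put $t=j/n^\alpha$, and set
\begin{align*}
&\text{\rm(a)}\quad \nu=n,\quad N=t^{\kappa}, &&\text{if } t_0n^\alpha\le j<n,\\
&\text{\rm(b)}\quad \nu=\sqrt n,\quad N=t^{-\kappa'}, &&\text{if } \sqrt n<j\le n^\alpha/t_0 .
\end{align*}
Let $s$ solve $\Lambda'(s)=j/\nu$. Then, uniformly in $k$ and $j$,
\begin{equation}\label{exact}
\P(C(v^\star)=j)=\frac{S(|j-\nu|)\,e^{Q(s)}}{\sqrt{2\pi\nu\Lambda''(s)}}\;e^{-\nu I(j/\nu)}\,\big(1+O(N^{-1/2})\big).
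\end{equation}
With the additional factor $1/(1-e^{-|s|})$, the same formula holds for $\P(C(v^\star)\ge j)$ in case {\rm(a)} and for $\P(C(v^\star)\le j)$ in case {\rm(b)}. Moreover, $C$ has a continuous density $f$ that is positive on $(0,\infty)$, and
\begin{equation}\label{llt}
\sup_j\big|n^\alpha\,\P(C(v^\star)=j)-f(j/n^\alpha)\big|\to0,\qquad k\to\infty .
\end{equation}
\end{theo}

The extreme values $n$ and $\sqrt n$ have probabilities $2^{-2(n-1)/3}$ and $2^{-2(\sqrt n-1)}$. Thus $\P(C(v^\star)=j)$ is known up to a factor $1+o(1)$ on the whole support. For the limit law we obtain the following.

\begin{theo}\label{T3}
There are positive real analytic functions $H_\pm,W_\pm$ on $(0,\infty)$ such that
\begin{align*}
\P(C>t)&=W_+(t)\,t^{-\kappa/2}\exp\big(-H_+(t)\,t^{\kappa}\big)\big(1+O(t^{-\kappa/2})\big),&&t\to\infty,\\
\P(C<t)&=W_-(t)\,t^{\kappa'/2}\exp\big(-H_-(t)\,t^{-\kappa'}\big)\big(1+O(t^{\kappa'/2})\big),&&t\downarrow0 .
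\end{align*}
The functions $H_+,W_+$ have multiplicative period $2^{2-2\alpha}$, and $H_-,W_-$ have multiplicative period $2^{2\alpha-1}$. The function $H_-$ is not constant, and $H_+,W_+$ are not both constant.
\end{theo}

The four functions can be read off from (\ref{limtail}). We do not decide whether $H_+$ itself is nonconstant.

\section{The $\mathbf 2$-type branching process}
As in Karp and Zhang (1995), the nodes visited on input $v^\star$ form a $2$-type Galton--Watson process. We count each level as one generation. By (\ref{AB}) the mean matrix is primitive, and its Perron root $\lambda$ is the positive zero of $x^2-\frac{m-1}2x-m$. For general $m$ put $\alpha=\log_m\lambda$ and define $q,\kappa,\kappa'$ from $\alpha$ as before. Thus $\lambda^q=m$ and $\lambda^{2k}=n^\alpha$. The polynomial is positive at $m$. At $m^{2/3}$ it equals $-u^2(u-1)(u^2-u+1)/2<0$, where $u=m^{1/3}$. Hence
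\begin{equation}\label{range}
2/3<\alpha<1,\qquad 1<q<3/2 .
\end{equation}

We use the theorem of Kesten and Stigum (1966) in the following form; see also Athreya and Ney (1972, Section V.6). If a multitype Galton--Watson process has bounded offspring and a primitive mean matrix with Perron root $\lambda>1$, then the size of generation $h$ divided by $\lambda^h$ converges almost surely to a finite limit, which is almost surely positive on survival. Our process cannot die out. So, in distribution,
\[
A_h/\lambda^h\to C,\qquad B_h/\lambda^h\to C',\qquad C,C'>0 .
\]
In the limit, (\ref{AB}) reads $\lambda C\stackrel d=\sum_{i\le m}C'_i$ and $\lambda C'\stackrel d=C+\sum_{i\le U}C'_i$. Since $U$ is not constant, neither $C'$ nor $C$ is constant.

\section{The recursion for the generating functions}
From now on $c$ denotes positive constants. These and the constants in $O(\cdot)$ and $\asymp$ depend only on $m$ and on parameters declared fixed. Let
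\[
\phi(u)=\log\E e^{uU},\qquad r(u)=\log\sum_{i=0}^{m-1}e^{-iu},\qquad g(u)=\log m-r(u).
\]
Then
\begin{equation}\label{phi}
\phi(u)=(m-1)u-g(u)=r(-u)-\log m ,
\end{equation}
and $g$ increases from $0$ to $\log m$ on $[0,\infty)$. By (\ref{AB}), the functions $a_h(s)=\log\E e^{sA_h}$ and $b_h(s)=\log\E e^{sB_h}$ satisfy
\[
a_0=b_0=s,\qquad (a_{h+1},b_{h+1})=F(a_h,b_h),\qquad F(a,b):=(mb,\,a+\phi(b)).
\]

\emph{Positive $s$.} For $\sigma_h=(a_h+mb_h)/(m+1)$ and $\delta_h=a_h-b_h$ the recursion becomes
\begin{equation}\label{modes}
\sigma_{h+1}=m\sigma_h-\tfrac m{m+1}\,g(b_h),\qquad\delta_{h+1}=g(b_h)-\delta_h .
\end{equation}
Define
\begin{equation}\label{plus}
\Lambda(s)=s-\frac1{m+1}\sum_{h\ge0}\frac{g(b_h)}{m^h},\qquad
Q(s)=\frac{m\log m}{m^2-1}+\frac m{m+1}\sum_{h\ge0}(-1)^hr(b_h).
\end{equation}
The second series converges because $b_h\ge s\,\E B_h$. From (\ref{modes}),
\begin{equation}\label{sig}
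\sigma_h=m^h\Lambda(s)+\frac1{m+1}\sum_{i\ge0}m^{-i}g(b_{h+i}).
\end{equation}
By induction $0\le\delta_h\le g(b_h)$. Indeed, these inequalities give $b_{h+1}\ge b_h$ and then $0\le\delta_{h+1}\le g(b_h)\le g(b_{h+1})$. Using also $\phi(u)\ge(m-1)u/2$, we obtain, uniformly in $s>0$ and $h\ge0$,
\begin{equation}\label{basic}
b_{h+1}\ge b_h+\phi(b_h),\qquad b_h\le a_h\le\tfrac{2m}{m+1}b_h,\qquad a_h,b_h=m^h\Lambda(s)+O(1).
\end{equation}

\emph{Negative $s$.} Here we use two steps at a time:
\begin{equation}\label{two}
a_{h+2}=ma_h+m\phi(b_h),\qquad b_{h+2}=mb_h+\phi(b_{h+1}).
\end{equation}
Define
\begin{equation}\label{minus}
\Lambda(s)=s+\sum_{h\ge0}m^{-h}\phi(b_{2h}),\qquad Q(s)=\frac{m\log m}{m-1}.
\end{equation}
For $m=2$, (\ref{plus}) and (\ref{minus}) are the definitions of section 3.

\emph{Complex arguments.} In what follows the upper sign and $\rho=1$ belong to $s>0$, while the lower sign and $\rho=1/2$ belong to $s<0$. For $\Re u>2$ the function $r$ is holomorphic and $|r(u)|\le2e^{-\Re u}<\log m$. So (\ref{phi}) extends $F$ holomorphically to
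\[
\HH_\pm(R)=\{(a,b)\in\mathbb C^2:\ \pm\Re a>R,\ \pm\Re b>R\},\qquad R\ge3 .
\]
On $\HH_+(R)$ the map $F$ multiplies $\min(\Re a,\Re b)-2$ by at least $m$, since $|g(b)|\le2\log m\le2(m-1)$. On $\HH_-(R)$ we have $\Re\phi(b)\le0$. Hence $F$ maps $\HH_\pm(R)$ into itself, and the iterates $(a^{[i]},b^{[i]})=F^i(a,b)$ satisfy
\begin{equation}\label{growth}
|\Re b^{[i]}|\ge cR\,m^{\rho i}.
\end{equation}
Therefore
\[
\varepsilon_+(a,b)=-\sum_{i\ge0}\frac{m^{-i}+m(-1)^i}{m+1}\,r(b^{[i]}),\qquad
\varepsilon_-(a,b)=-\sum_{i\ge0}m^{-i}r(-b^{[2i]})
\]
are bounded and holomorphic on $\HH_\pm(3)$, and there
\begin{equation}\label{small}
\varepsilon_\pm(F^i(a,b))=O(\exp(-c\,m^{\rho i})).
\end{equation}
For real $s\neq0$ and even $h$ these series converge at $(a_h,b_h)$, and
\begin{equation}\label{id}
a_h=m^{\rho h}\Lambda+Q+\varepsilon_\pm(a_h,b_h).
\end{equation}
For $s>0$ this follows from (\ref{sig}), from $a_h=\sigma_h+\frac m{m+1}\delta_h$ and from $\delta_h=\sum_{i<h}(-1)^ir(b_i)$. For $s<0$ it follows from (\ref{two}). Letting $s\to\pm\infty$ in (\ref{id}) shows that the extreme values of $A_{2k}$ are $n$ and $\sqrt n$, with probabilities $m^{-m(n-1)/(m^2-1)}$ and $m^{-m(\sqrt n-1)/(m-1)}$.

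\section{Proofs}
The induction for Proposition \ref{P} rests on two inequalities for
\[
\chi(u)=\frac{2\phi(u)}{m-1}-u=u-\frac{2g(u)}{m-1}.
\]
This function is even and convex with $\chi(0)=0$. For $m=2$ it is $2\log\cosh(u/2)$.

\begin{lem}\label{L1}
{\rm(i)} For $u\ge0$ we have $\chi(u+\phi(u))\ge m\chi(u)$.

{\rm(ii)} Consider an internal node whose children have arbitrary types, and let $\xi_i$ be the indicator that child $i$ is evaluated when the node is. Let $b\ge0$, and let $x_1,\dots,x_m$ be all nonnegative or all nonpositive. Assume $|x_i|\le b$ for children of type $0$ and $|x_i|\le\frac{2m}{m+1}b$ for children of type $1$. Then
\[
\log\E\exp\sum_i(\xi_i-\E\xi_i)x_i\le\Big(m-\sum_i\E\xi_i\Big)\chi(b).
\]
\end{lem}

\pf{Proof for $m=2$} With $y=e^u\ge1$, part (i) is equivalent to
\[
2y(y^2+y+2)^2-(1+y)^5=(y-1)^2(y^3+y^2+y-1)\ge0 .
\]
In (ii), both sides vanish if no child has type $1$. If only child $1$ has type $1$, the left side is $\log\cosh(x_2/2)$ and the right side is $\log\cosh(b/2)$. If both have type $1$, the right side is $\chi(b)$ and the left side is
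\[
\log\cosh\frac{x_1-x_2}2\le\log\cosh\frac{2b}3\le\frac{16}9\log\cosh\frac b2\le\chi(b),
\]
because $x^{-2}\log\cosh x$ decreases for $x>0$. General $m$ is treated in section 7. \eop

\pf{Proof of Proposition \ref{P}} For $s>0$, Lemma \ref{L1}(i) and (\ref{basic}) show that $m^{-h}\chi(b_h)$ increases to $\Lambda(s)$. Thus
\begin{equation}\label{key}
0<\chi(b_h(s))\le m^h\Lambda(s),\qquad s>0 .
\end{equation}
Now fix an input and a real $s\ne0$. We claim that the cost $X$ of each node of height $h$ satisfies $\log\E e^{s(X-\E X)}\le m^h\Lambda(|s|)$. This is clear for $h=0$. Take a node of height $h+1$, with cost $X=\sum_i\xi_iX_i$. The costs $X_i$ of its children are independent of each other and of $(\xi_i)$. The numbers $x_i=\log\E e^{sX_i}$ have the sign of $s$, and $|x_i|\le\log\E e^{|s|X_i}$ by Jensen's inequality. By section 2 and (\ref{basic}), Lemma \ref{L1}(ii) applies with $b=b_h(|s|)$. Together with (\ref{key}) and the induction hypothesis it gives
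\begin{align*}
\log\E e^{s(X-\E X)}&=\log\E\exp\sum_i(\xi_i-\E\xi_i)x_i+\sum_i(\E\xi_i)(x_i-s\,\E X_i)\\
&\le\Big(m-\sum_i\E\xi_i\Big)m^h\Lambda(|s|)+\sum_i(\E\xi_i)\,m^h\Lambda(|s|)=m^{h+1}\Lambda(|s|).
\end{align*}
This proves the claim. It remains to estimate $K$.

\emph{Finiteness.} Let $s>0$ and $y_h=(a_h+\lambda b_h)/(1+\lambda)$, so that $b_h\le\sigma_h\le y_h$. Hoeffding's lemma gives $\phi(u)\le(m-1)u/2+(m-1)^2u^2/8$. With the equation for $\lambda$ we get
\[
y_{h+1}\le\lambda y_h\big(1+(\lambda-1)\gamma y_h\big),\qquad\gamma=\frac{(m-1)^2}{8(\lambda^2-1)} .
\]
Hence $\lambda^{h+1}/y_{h+1}\ge\lambda^h/y_h-\gamma(\lambda^{h+1}-\lambda^h)$. Summing and putting $x=s\lambda^h$, we find $1/y_h\ge1/x-\gamma$. Since $x^q=m^hs^q$, (\ref{sig}) yields, whenever $\gamma x<1$,
\begin{equation}\label{Kb}
x^q\,\frac{\Lambda(s)}{s^q}\le\frac x{1-\gamma x}-\frac1{m+1}\sum_{i\ge0}m^{-i}g(b_{h+i}).
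\end{equation}
For $s\le1/(2\gamma)$ choose $h$ with $1/\lambda<2\gamma x\le1$. For larger $s$ use $\Lambda(s)\le s$. This gives $K<\infty$.

\emph{Numerical bounds for $m=2$.} For $s\ge2$ we have $\Lambda(s)\le s\le0.8s^q$, as $2^{q-1}>1.25$. For $s<2$ choose $h$ with $x\in[2/\lambda,2]$. Induction on $\E B_{h+1}=\frac12\E B_h+2\E B_{h-1}$ gives $\E B_h\ge\frac32\lambda^{h-1}$, so $b_{h+i}\ge3\lambda^{i-2}$. The term subtracted in (\ref{Kb}) is therefore at least
\[
\tfrac13\big(g(1.05)+\tfrac12g(1.77)+\tfrac12g(3)\big)>0.327 .
\]
As $\gamma<0.068$, the convex function $x/(1-\gamma x)-0.327$ is below $0.97$ at $x=2/\lambda$ and below $1.99$ at $x=2$. The tangent $1.6+1.6q(x-\lambda)/\lambda$ of the convex function $0.8x^q$ exceeds $0.97$ and $1.99$ at these points. Hence $K\le0.8$.

For $s=1/2$, the values $g(b_0),\dots,g(b_3)$ are below $0.2191$, $0.3161$, $0.4853$, $0.6174$, and the later ones are below $\log2$. So $\Lambda(1/2)>0.2792$ and $K\ge2^q\Lambda(1/2)>0.7$. \eop

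The optimality in Theorem \ref{T1} will follow from Theorem \ref{T2}, for which we need three lemmas. Let $\mathcal F$ consist of the laws of $C$, $C'$, and of $A_h/\lambda^h$, $B_h/\lambda^h$ for $h\ge2$. By section 4 this is a weakly compact set of nondegenerate laws on $(0,\infty)$. By (\ref{basic}), every $Y$ with law in $\mathcal F$ satisfies
\begin{equation}\label{order}
\log\E e^{xY}\le Kx^q+O(1),\qquad x\ge0 .
\end{equation}
Hence, for each $i\ge0$, $\E Y^ie^{zY}$ is jointly continuous in the law and in $z\in\mathbb C$. In particular, if we tilt these laws by $e^{xY}$ with $x$ in a bounded interval, the variances stay bounded below and the third moments stay bounded above.

\begin{lem}\label{L2}
Fix $s_0>0$. There is $\eta\in(0,1/2)$ such that for $0<|s|\le s_0$ the functions $\Lambda,Q$ extend holomorphically to $D_s=\{z:|z-s|<\eta|s|\}$ and, uniformly in $s$ and $z\in D_s$,
\[
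\Lambda(z)=O(|s|^{\rho q}),\quad Q(z)=O(1),\quad\Lambda'(s)\asymp|s|^{\rho q-1},\quad\Lambda''(s)\asymp|s|^{\rho q-2}.
\]
If $h$ is even and $N_s:=(|s|\lambda^h)^{\rho q}$ exceeds a suitable constant, then
\[
\E e^{zA_h}=\exp\big(m^{\rho h}\Lambda(z)+Q(z)+O(e^{-cN_s})\big),\qquad z\in D_s .
\]
\end{lem}

\pf{Proof} By compactness there is $x_0>s_0$ such that $|\log\E e^{xY}|\ge5$ for all real $x$ with $|x|\ge x_0$ and all laws in $\mathcal F$. Let $\ell$ be the least even integer with $|s|\lambda^\ell\ge x_0$. Then $\ell\ge2$ and $|s|\lambda^\ell<\lambda^2x_0$, so $m^{-\ell}\asymp|s|^q$.

By equicontinuity we can choose $\eta$, independent of $s$, such that $\E e^{zA_\ell}/\E e^{sA_\ell}$ and $\E e^{zB_\ell}/\E e^{sB_\ell}$ are within $1/2$ of $1$ on $D_s$. Thus $(a_\ell,b_\ell)$ extends to a uniformly bounded holomorphic map $D_s\to\HH_\pm(3)$. Applying $F$ extends $(a_h,b_h)$ for all $h\ge\ell$. Solving (\ref{id}) at $h=\ell$ and $h=\ell+2$ for $m^{\rho\ell}\Lambda$ and $Q$ extends these two functions, with uniform bounds. By the identity theorem, (\ref{id}) and $e^{a_h(z)}=\E e^{zA_h}$ hold on $D_s$ for even $h\ge\ell$. As $m^{\rho(h-\ell)}\asymp N_s$, the last assertion follows from (\ref{small}).

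Cauchy's estimates give the upper bounds for $\Lambda'$ and $\Lambda''$. For the lower bounds, note that $a_h''$ and $b_h''$ are tilted variances. They are nonnegative, and $a_\ell''(s)\ge c\lambda^{2\ell}$. For $s<0$, (\ref{two}) gives $a_{h+2}''\ge ma_h''$, since $\phi$ is increasing and convex. For $s>0$ put $\vartheta_h=\phi'(b_h)/(m-1)\in[1/2,1]$. Then
\[
\sigma_{h+1}''\ge\frac m{m+1}\big(a_h''+(1+\phi'(b_h))b_h''\big)\ge m\vartheta_h\sigma_h'' .
\]
Since $1-\vartheta_h=O(e^{-b_h})$, (\ref{growth}) gives $\prod_{h\ge\ell}\vartheta_h\ge c$. On $D_s$ the function $\Lambda$ is the uniform limit, along even $h$, of $m^{-h/2}a_h$ for $s<0$ and of $m^{-h}\sigma_h$ for $s>0$. In both cases
\[
\Lambda''(s)\ge c\,m^{-\rho\ell}\lambda^{2\ell}\asymp|s|^{\rho q-2}.
\]
Finally, $\Lambda'\ge0$ because $\Lambda$ is a limit of increasing functions. The last bound also holds with $2s_0$ in place of $s_0$. Integrating it over $[s-|s|/2,s]$ gives the lower bound for $\Lambda'(s)$. \eop

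\begin{lem}\label{L3}
For $\pm\Re z>3$ and even $h$,
\[
\E e^{zA_h}=\exp\big(m^{\rho h}\Lambda(z)+Q(z)+O(\exp(-c\,m^{\rho h}))\big).
\]
Here $Q(z)$ and $G(\zeta):=\Lambda(z)-z$ are holomorphic functions of $\zeta=e^{\mp z}$ on $|\zeta|<e^{-3}$, and $G'(0)>0$.
\end{lem}

\pf{Proof} We have $(z,z)\in\HH_\pm(3)$. So (\ref{plus}), (\ref{minus}) and (\ref{id}) extend to these half-planes, and (\ref{small}) gives the formula. The terms of the series depend on $z$ only through $e^{b_i(z)}=\E e^{zB_i}$, which has period $2\pi\ii$. Hence $G$ and $Q$ are bounded holomorphic functions of $\zeta\ne0$, and the singularity at $0$ is removable. In all terms of the series for $\Lambda$ but the first we have $|\Re b_i|\ge m|\Re z|-2\log m$, so together they contribute a constant plus $O(\zeta^2)$. The first term gives $G'(0)=1/(m+1)$ for the upper sign and $G'(0)=1$ for the lower sign. \eop

These lemmas give $\Lambda''>0$, $\Lambda'(0+)=0$, $\Lambda'(0-)=\infty$ and $\Lambda'(\pm\infty)=1$. This justifies the definition of $I$. The next lemma treats the frequencies scale by scale, as is usual in local limit theorems for branching processes; compare Dubuc and Seneta (1976).

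\begin{lem}\label{L4}
Fix $\eta'>0$. If $s,\theta$ are real, $h\ge2$ is even and $\max(\eta'|s|,\lambda^{-h})\le|\theta|\le\pi$, then
\[
\hat a_h:=\big|\E e^{(s+\ii\theta)A_h}\big|\big/\E e^{sA_h}\le\exp\big(-c(|\theta|\lambda^h)^{q/2}\big).
\]
\end{lem}

\pf{Proof} By (\ref{AB}), $A_{i+2}$ is the sum of $m$ independent copies of $A_i$ and one more independent variable. So $\hat a_{i+2}\le\hat a_i^{\,m}$ for all $i$. It therefore suffices to find an even $\ell\le h$ with $|\theta|\lambda^\ell\asymp1$ and $\hat a_\ell\le e^{-c}$, because then $m^{(h-\ell)/2}\asymp(|\theta|\lambda^h)^{q/2}$.

By the bounds on tilted moments there is $\epsilon\in(0,1)$ such that
\[
|\E e^{(x+\ii y)Y}|\le e^{-cy^2}\,\E e^{xY}\qquad\text{for }|x|\le1/\eta',\ |y|\le\epsilon,
\]
for all laws in $\mathcal F$. If $|\theta|\lambda^2\le\epsilon$, take the largest even $\ell$ with $|\theta|\lambda^\ell\le\epsilon$ and apply this to $Y=A_\ell/\lambda^\ell$. Otherwise take $\ell=2$. Then $(s,\theta)$ ranges over a compact set on which $\hat a_2<1$, since $A_2$ takes the values $m$ and $m+1$. \eop

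\pf{Proof of Theorem \ref{T2}} We use Laplace's method in the following form. Let $\Xi,\psi$ be holomorphic and uniformly bounded on a fixed disc about $0$, with $\psi(0)=1$, $\Xi(0)=\Xi'(0)=0$ and $V:=-\Xi''(0)\ge c$. For small fixed $\eta'$, real $|u|\le\eta'$ and $M\ge1$, Taylor's formula gives $\Re\Xi(u)\le-Vu^2/4$ and
\begin{align*}
e^{M\Xi(u)}\psi(u)={}&e^{-MVu^2/2}\big(1+\psi'(0)u+M\Xi'''(0)u^3/6\big)\\
&+O\big((u^2+Mu^4+M^2u^6)e^{-MVu^2/4}\big).
\end{align*}
The odd terms integrate to zero. Hence
\begin{equation}\label{lap}
\int_{-\eta'}^{\eta'}e^{M\Xi(u)}\psi(u)\,du=\sqrt{\frac{2\pi}{MV}}\,\big(1+O(1/M)\big),
\end{equation}
and the integral of the modulus is $O(M^{-1/2})$.

Let $h=2k$, so that $\nu=m^{\rho h}$. Each of the probabilities in (a) and (b) equals
\begin{equation}\label{inv}
\frac1{2\pi}\int_{-\pi}^{\pi}\E e^{zA_h}\,e^{-jz}\beta(z)\,d\theta,\qquad z=s\mp\ii\theta,
\end{equation}
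where $\beta=1$ for the point probability and $\beta(z)=1/(1-e^{\mp z})$ for the tail. On the path of integration $|\beta(z)|\le\beta(s)$. Let $\mathcal J$ be (\ref{inv}) divided by $\beta(s)e^{Q(s)-\nu I(j/\nu)}$, and let $d=|j-\nu|\ge1$. We have to show
\begin{equation}\label{goal}
\mathcal J=\frac{S(d)}{\sqrt{2\pi\nu\Lambda''(s)}}\big(1+O(N^{-1/2})\big).
\end{equation}
Put $\psi=e^{Q(z)-Q(s)}\beta(z)/\beta(s)$, and let $s_0$ be a large constant.

\emph{Large $|s|$.} Let $|s|>s_0$ and $w=e^{-|s|}$. By Lemma \ref{L3}, the equation $\nu\Lambda'(s)=j$ reads $d=\nu wG'(w)$. So $w\asymp d/\nu$, $j\asymp\nu$ and $N\asymp\nu$. Further, $\nu(\Lambda(z)-\Lambda(s))-j(z-s)=d\,\Xi(\theta)$, where
\[
\Xi(\theta)=\frac{G(we^{\ii\theta})-G(w)}{wG'(w)}-\ii\theta=e^{\ii\theta}-1-\ii\theta+O(w|\theta|^2),
\]
and $\psi=1+O(w)$. Both estimates hold for complex $|\theta|\le4$ if $s_0$ is large. We fix $s_0$ so large that also $\Re\Xi(\theta)\le-c\theta^2$ on $[-\pi,\pi]$. Note that $\nu\Lambda''(s)=-d\,\Xi''(0)=d(1+O(w))$.

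The error term of Lemma \ref{L3} changes $\mathcal J$ by $O(e^{-c\nu}d^{-1/2})$. We evaluate the remaining integral in two ways. Comparison with the Poisson law gives
\begin{align*}
\frac1{2\pi}\int_{-\pi}^\pi e^{d\,\Xi}\psi\,d\theta&=\frac{d^de^{-d}}{d!}+O\Big(w\int_{-\pi}^\pi(1+\theta^2d)\,e^{-c\theta^2d}\,d\theta\Big)\\
&=\frac{S(d)}{\sqrt{2\pi\nu\Lambda''(s)}}\big(1+O(w)\big).
\end{align*}
On the other hand, (\ref{lap}) with $M=d$ gives the same formula with $O(1/d)$ in place of $O(w)$, as the range $|\theta|>\eta'$ contributes $O(e^{-cd})$. Since $\min(w,1/d)=O(\nu^{-1/2})$, we obtain (\ref{goal}).

\emph{Small $|s|$.} Let $|s|\le s_0$. By Lemma \ref{L2}, $t=\nu\Lambda'(s)/\lambda^h\asymp(|s|\lambda^h)^{\rho q-1}$. The ratio $\rho q/(\rho q-1)$ equals $\kappa$ in case (a) and $-\kappa'$ in case (b). Thus $N_s\asymp N$, which is large if $t_0$ is. Substitute $\theta=|s|u$ and write
\[
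\nu(\Lambda(z)-\Lambda(s))-j(z-s)=N_s\,\Xi(u).
\]
By Lemma \ref{L2}, $\Xi$ and $\psi$ satisfy the assumptions of (\ref{lap}) on $|u|<\eta$, with $N_sV=s^2\nu\Lambda''(s)$. Here $\beta(z)/\beta(s)$ is bounded because $|\Re z|\ge|s|/2$ on $D_s$. Choose $\eta'<\pi/s_0$ small enough for (\ref{lap}). The range $|u|\le\eta'$ contributes $(2\pi\nu\Lambda''(s))^{-1/2}(1+O(1/N))$ to $\mathcal J$, which is of order $|s|N^{-1/2}$. By Lemma \ref{L4} the rest contributes
\[
O\Big(|s|\int_{\eta'}^\infty\exp\big(-c\sqrt{N_s}\,u^{q/2}\big)\,du\Big)=O\big(|s|e^{-c\sqrt N}\big).
\]
Finally $d=\nu|\Lambda'(s)-1|\ge c\nu\ge cN$, so $S(d)=1+O(1/N)$. This proves (\ref{goal}).

\emph{The central range.} By Lemma \ref{L4} with $s=0$, the characteristic function of $A_h/\lambda^h$ is bounded by $\exp(-c|y|^{q/2})$ for $1\le|y|\le\pi\lambda^h$. Fourier inversion and dominated convergence give a bounded continuous density $f$ and (\ref{llt}). Letting $k\to\infty$ in case (b), with the bounds of Lemma \ref{L2}, shows that $f>0$ on some interval $(0,\epsilon)$. So $0$ lies in the support of $C$, and by section 4 also in that of $C'$.

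Let $i\ge2$. With positive probability all nodes of depth $i$ are visited. At least $m^{i-2}$ of them have type $1$, since each node of depth $i-2$ has a grandchild of type $1$. Conditionally on this event, $\lambda^iC$ is an independent sum of copies of $C$ and $C'$, with at least $m^{i-2}$ copies of $C$. Hence $f>0$ on $(0,\epsilon m^{i-2}\lambda^{-i})$. As $\lambda<m$, these intervals exhaust $(0,\infty)$. \eop

\pf{Proof of Theorem \ref{T1}} By Proposition \ref{P} with $s=\pm u/n^\alpha$ and Markov's inequality, each tail is at most $\inf_{u>0}\exp(Ku^q-ut)=\exp(-Lt^\kappa)$.

For $x\in(0,1)$, Theorem \ref{T2} and $\E C(v^\star)=O(n^\alpha)$ give
\[
n^{-1}\log\P\big(C(v^\star)-\E C(v^\star)>xn\big)\to-I(x).
\]
This is the deviation $t=xn^{1-\alpha}$, for which $t^\kappa=x^\kappa n$. Since $I(x)<\infty$, no larger exponent is possible. If (\ref{new}) holds for $v^\star$ with a constant $L'>0$, then $I(x)\ge L'x^\kappa$ on $(0,1)$. For $s>0$ we have $\Lambda(s)=sx-I(x)$ at $x=\Lambda'(s)\in(0,1)$. Therefore
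\[
\Lambda(s)\le\sup_{x>0}(sx-L'x^\kappa)=K's^q,\qquad\text{where }L'=(1-\alpha)(\alpha/K')^{\kappa-1}.
\]
Thus $K'\ge K$ and $L'\le L$. \eop

\pf{Proof of Theorem \ref{T3}} Let $\Phi(z)=\E e^{zC}$, which is entire by (\ref{order}). For real $s$ let $a_\infty(s)=\log\Phi(s)$ and $b_\infty(s)=\log\E e^{sC'}$. These are the limits of $a_h(s\lambda^{-h})$ and $b_h(s\lambda^{-h})$, and $F$ maps $(a_\infty,b_\infty)(s)$ to $(a_\infty,b_\infty)(\lambda s)$.

Fix $s\ne0$ and a large even $\ell$, and apply (\ref{id}) at the point $s\lambda^{-h}$ with heights $h+\ell$ and $h+\ell+2$. As $\varepsilon_\pm$ is continuous on $\HH_\pm(3)$, the limits
\[
\Lambda_\infty(s)=\lim m^{\rho h}\Lambda(s\lambda^{-h}),\qquad Q_\infty(s)=\lim Q(s\lambda^{-h})
\]
exist along even $h$. By Lemma \ref{L2} and Vitali's theorem they are analytic, the derivatives converge as well, and the four estimates of that lemma hold for them for all $s\ne0$. By construction,
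\begin{equation}\label{scal}
\Lambda_\infty(\lambda^2s)=m^{2\rho}\Lambda_\infty(s),\qquad Q_\infty(\lambda^2s)=Q_\infty(s).
\end{equation}
For $t>0$ the equation $\Lambda_\infty'(s)=t$ has exactly one solution of each sign. Put $I_\pm(t)=st-\Lambda_\infty(s)$. This is positive, since $\Lambda_\infty$ is strictly convex on each half-line and tends to $0$ at $0$. Take $j=\lfloor tn^\alpha\rfloor$ in Theorem \ref{T2} and let $k\to\infty$. For $t>t_0$ and $t<1/t_0$, respectively, we find that $\P(C>t)$ and $\P(C<t)$ equal
\begin{equation}\label{limtail}
\frac{e^{Q_\infty(s)}}{|s|\sqrt{2\pi\Lambda_\infty''(s)}}\;e^{-I_\pm(t)}\big(1+O(N^{-1/2})\big),
\end{equation}
where $N=t^\kappa$ or $N=t^{-\kappa'}$. Let $H_\pm=I_\pm/N$, and let $W_\pm$ be $\sqrt N$ times the fraction in (\ref{limtail}). By (\ref{scal}), replacing $s$ by $\lambda^2s$ multiplies $t$ by $m^{2\rho-2\alpha}$, and each of $I_\pm$, $N$ and $s^2\Lambda_\infty''$ by $m^{2\rho}$. This gives the periods.

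It remains to prove that the tails oscillate. If $H_\pm$ is constant, then $s=I_\pm'(t)$ is a multiple of a power of $t$. It follows that $\Lambda_\infty(s)=\pm K_0|s|^{\rho q}$ on the corresponding half-line, with $K_0>0$. On $\HH_\pm(3)$ we introduce the B\"ottcher coordinates
\[
T_+(a,b)=\lim_{i\to\infty}\Big(\frac{a^{[i]}+mb^{[i]}}{(m+1)m^i},\ a^{[2i]}-b^{[2i]}\Big),\qquad
T_-(a,b)=\lim_{i\to\infty}\frac{F^{2i}(a,b)}{m^i}.
\]
By (\ref{modes}), (\ref{two}) and (\ref{growth}), each is an invertible affine map plus a holomorphic map that is $O(e^{-cR})$ on $\HH_\pm(R)$. Fix a large $R$. By Cauchy's estimate the perturbation has a small derivative on the convex set $\HH_\pm(R)$. So $T_\pm$ is injective there and has a holomorphic inverse. By Banach's fixed point theorem, its range contains the image of $\HH_\pm(R+1)$ under the affine part.

\emph{Right tail.} Suppose that $H_+$ and $W_+$ are constant. Then $Q_\infty$ is constant on $(0,\infty)$. For even $h$ we have $T_+(a_h,b_h)=(m^h\Lambda,\frac{m+1}mQ-\frac{\log m}{m-1})$. Passing to the limit gives $T_+(a_\infty(s),b_\infty(s))=(K_0s^q,\delta)$ for large $s$, with a constant $\delta$. The function $\Psi(w)=\Phi((w/K_0)^\alpha)$ is holomorphic on $\mathbb C\setminus(-\infty,0]$. By the identity theorem, for large $\Re w$ it is the exponential of the first coordinate of $T_+^{-1}(w,\delta)$. Now
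\[
T_+(a+2\pi\ii,b+2\pi\ii)=T_+(a,b)+(2\pi\ii,0).
\]
So $\Psi(w+2\pi\ii)=\Psi(w)$ for large $\Re w$, and hence for $\Re w>0$. As $w\downarrow0$, the derivative $\Psi'(w+2\pi\ii)$ stays bounded. But $\Psi'(w)\to\infty$, because $\Phi'(0)>0$ and $\alpha<1$. This is a contradiction.

\emph{Left tail.} Suppose that $H_-$ is constant. For large negative $s$, passing to the limit as before shows that the first coordinate of $T_-(a_\infty(s),b_\infty(s))$ is $\Lambda_\infty(s)$. Since $b_\infty(s)=a_\infty(\lambda s)/m$, we get
\[
T_-(a_\infty(s),b_\infty(s))=\big(\Lambda_\infty(s),\Lambda_\infty(\lambda s)/m\big)=-K_0|s|^{q/2}\,(1,m^{-1/2}).
\]
For a large $R'$ consider the connected set where $|\arg(-z)|<\pi\alpha$ and $\Re((-z)^{q/2})>R'$. There, by the identity theorem, $\Phi(z)$ is the exponential of the first coordinate of $T_-^{-1}(-K_0(-z)^{q/2}(1,m^{-1/2}))$, and so $|\Phi(z)|\le1$. By (\ref{range}) it follows that $\Phi$ is bounded on $|\arg(-z)|\le2\pi/3$. The remaining sector has opening $2\pi/3$, and $\Phi$ has order at most $q<3/2$ by (\ref{order}). The Phragm\'en--Lindel\"of principle shows that $\Phi$ is bounded on $\mathbb C$, hence constant. This contradicts $\Phi'(0)>0$. \eop

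\section{$\mathbf m$-ary game trees}
Let the gates have $m\ge2$ children, evaluated in uniformly random order, and let $n=m^{2k}$. Then
\[
\alpha=\log_m\frac{m-1+\sqrt{m^2+14m+1}}4 .
\]
The following sharpens the tail bound in Theorem 7.1 of Ali Khan and Neininger (2004).

\begin{theo}
Fix $m\ge2$ and define $\Lambda,Q$ by (\ref{plus}) and (\ref{minus}). Then Proposition \ref{P} and Theorems \ref{T1}--\ref{T3} hold for the $m$-ary tree, with two changes. The numerical bounds on $K$ and $L$ are replaced by $0<K,L<\infty$, and the periods are $m^{2-2\alpha}$ and $m^{2\alpha-1}$.
\end{theo}

Apart from the numerical bounds, section 6 used $m=2$ only in the proof of Lemma \ref{L1}. So it remains to prove that lemma in general.

\pf{Proof of Lemma \ref{L1} for $m\ge2$} Suppose a node has $d\ge1$ children of type $1$ and $M=m-d$ children of type $0$. Let $J$ be the number of evaluated children of type $0$. Then
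\[
p_j:=\P(J=j)=\binom{m-1-j}{d-1}\Big/\binom md,\qquad \E J=\frac M{d+1},
\]
and $(M-j)p_j=(m-1-j)p_{j+1}$. It follows that $(j-\E J)p_j=\tau_{j-1}-\tau_j$, where $\tau_j=(j+1)(M-j)p_j/(d+1)$ and $\tau_{-1}=0$. Summation by parts gives
\begin{equation}\label{parts}
\sum_j(j-\E J)p_je^{uj}=\frac{e^u-1}{d+1}\sum_j(j+1)(m-1-j)p_{j+1}e^{uj}.
\end{equation}
Let $\mu(u)=\E Je^{uJ}/\E e^{uJ}$. For $M\ge1$ and $u>0$, (\ref{parts}) says that
\begin{equation}\label{odds}
\frac{\mu(u)-\E J}{M-\mu(u)}=\frac{e^u-1}{d+1}\,\langle j+1\rangle ,
\end{equation}
where $\langle\cdot\rangle$ is the average over $0\le j\le m-2$ with weights $(m-1-j)p_{j+1}e^{uj}$.

For $d=1$ we have $J\stackrel d=U$, and the left side of (\ref{odds}) is $\omega(u):=\chi'(u)/(1-\chi'(u))$. In this case the average increases with $u$ and equals $(m+1)/3$ at $u=0$. Hence, for $u>0$,
\begin{equation}\label{om}
\omega(u)/u\ \text{ is increasing},\qquad\omega(u)\ge\tfrac{m+1}6(e^u-1).
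\end{equation}

\emph{Part (i).} Put $w=u+\phi(u)$ and $\beta=(m+1)/2$. Then $w\ge\beta u$, so (\ref{om}) gives $\omega(w)\ge\beta\omega(u)\ge(m/\beta)\omega(u)$. In terms of $\chi'$ this reads
\[
\chi'(w)\ge\frac{m\chi'(u)}{\beta+(\beta-1)\chi'(u)}=\frac{m\chi'(u)}{1+\phi'(u)} .
\]
Multiplying by $1+\phi'(u)$ and integrating from $0$ gives (i).

\emph{Part (ii).} If no child has type $1$, both sides vanish. Let $d\ge1$. The evaluated child of type $1$ is uniform among the $d$ candidates, and independent of the set of evaluated children of type $0$. So the left side splits as $\Delta_0+\Delta_1$ according to the types. Since $m-\sum_i\E\xi_i=(M-\E J)+(d-1)$, it suffices to prove
\begin{equation}\label{split}
\Delta_0\le(M-\E J)\chi(b),\qquad\Delta_1\le(d-1)\chi(b).
\end{equation}

For the first inequality we may assume $M\ge1$. Generate the order of the children by independent uniform keys. For a child of type $0$, the indicator $\xi_i$ is nonincreasing in the keys of type $0$ and nondecreasing in those of type $1$. Harris's inequality states that functions of independent variables which are monotone in the same directions are nonnegatively correlated. So $\partial\Delta_0/\partial x_i$ has the common sign of the $x_i$. Thus $\Delta_0\le\log\E e^{\pm b(J-\E J)}$ with that sign, and by integration it is enough to show
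\begin{equation}\label{mu}
|\mu(\pm u)-\E J|\le(M-\E J)\chi'(u),\qquad u>0 .
\end{equation}
For $d=1$ this is an equality, so let $d\ge2$. Since $p_{j+1}$ is nonincreasing in $j$, the average in (\ref{odds}) is at most its value for $d=1$. So (\ref{odds}) is at most $\omega(u)$, which is (\ref{mu}) for $+u$. Next, (\ref{parts}) at $-u$ and (\ref{om}) give
\[
\frac{\E J-\mu(-u)}{\mu(-u)}\le\frac{(m-1)(e^u-1)}{d+1}\le d\,\omega(u).
\]
Hence $\E J-\mu(-u)\le d\,\chi'(u)\,\E J=(M-\E J)\chi'(u)$, which is (\ref{mu}) for $-u$.

For the second inequality in (\ref{split}) put $u=mb/(m+1)$. We have $\Delta_1=\log\E e^{Y-\E Y}$, where $Y$ is uniform on $d$ numbers in an interval of length $2u$. So $\Delta_1=0$ for $d=1$, and $\Delta_1\le\log\cosh u$ for $d=2$. For $d\ge3$, convexity allows us to replace $Y$ by a variable with the same mean that is supported on the endpoints. With an independent copy $Y'$ we then get $\E e^{Y-\E Y}\le\E e^{Y-Y'}\le\cosh^2u$. In all cases $\Delta_1\le(d-1)\log\cosh u$.

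It remains to check that $\log\cosh u\le\chi(\vartheta u)$ for $\vartheta=(m+1)/m$. Comparing derivatives, it suffices that $\vartheta\coth u-1\ge1/\omega(\vartheta u)$ for $u>0$. Let $y=e^u-1$. By (\ref{om}) and Bernoulli's inequality,
\[
\vartheta\coth u-1=\frac1m+\frac{2(m+1)}{my(y+2)},\qquad\omega(\vartheta u)\ge\frac{(m+1)^2}{6m}\,y .
\]
So we need
\[
y+\frac{2(m+1)}{y+2}\ge\frac{6m^2}{(m+1)^2}.
\]
The left side is at least $2\sqrt{2m+2}-2$, which is at least $6$ for $m\ge7$. For $m=2,\dots,6$ it exceeds $2.8$, $3.6$, $4.3$, $4.9$, $5.4$, while the right side is below $2.7$, $3.4$, $3.9$, $4.2$, $4.5$. \eop

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Abraham, R. and Delmas, J.-F. (2019). Asymptotic properties of expansive Galton--Watson trees. \emph{Electron. J. Probab.} 24; arXiv:1712.04650.

Ali Khan, T. (2006). \emph{Concentration of multivariate random recursive sequences arising in the analysis of algorithms.} Dissertation, Goethe University Frankfurt.

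Ali Khan, T. and Neininger, R. (2004). Probabilistic analysis for randomized game tree evaluation. \emph{Mathematics and Computer Science III}, 163--174. Birkh\"auser; arXiv:math/0405322.

Athreya, K. B. and Ney, P. E. (1972). \emph{Branching Processes.} Springer.

Bahadur, R. R. and Ranga Rao, R. (1960). On deviations of the sample mean. \emph{Ann. Math. Statist.} 31, 1015--1027.

Biggins, J. D. and Bingham, N. H. (1993). Large deviations in the supercritical branching process. \emph{Adv. Appl. Probab.} 25, 757--772.

Dubuc, S. and Seneta, E. (1976). The local limit theorem for the Galton--Watson process. \emph{Ann. Probab.} 4, 490--496.

Fernley, J. and Jacob, E. (2023). A universal right tail upper bound for supercritical Galton--Watson processes with bounded offspring. arXiv:2307.07241.

Flajolet, P. and Odlyzko, A. M. (1984). Limit distributions for coefficients of iterates of polynomials with applications to combinatorial enumerations. \emph{Math. Proc. Cambridge Philos. Soc.} 96, 237--253.

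Fleischmann, K. and Wachtel, V. (2009). On the left tail asymptotics for the limit law of supercritical Galton--Watson processes in the B\"ottcher case. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 45, 201--225.

Jones, O. D. (2004). Large deviations for supercritical multitype branching processes. \emph{J. Appl. Probab.} 41, 703--720.

Karp, R. M. and Zhang, Y. (1995). Bounded branching process and AND/OR tree evaluation. \emph{Random Structures Algorithms} 7, 97--116.

Kesten, H. and Stigum, B. P. (1966). A limit theorem for multidimensional Galton--Watson processes. \emph{Ann. Math. Statist.} 37, 1211--1223.

R\"uschendorf, L. and Schopp, E.-M. (2007). Exponential bounds and tails for additive random recursive sequences. \emph{Discrete Math. Theor. Comput. Sci.} 9, 333--352.

Saks, M. and Wigderson, A. (1986). Probabilistic Boolean decision trees and the complexity of evaluating game trees. \emph{Proc. 27th IEEE FOCS}, 29--38.

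Snir, M. (1985). Lower bounds on probabilistic linear decision trees. \emph{Theoret. Comput. Sci.} 38, 69--82.

Tan, J. (2025). Lower deviation probabilities for supercritical multi-type Galton--Watson processes. arXiv:2506.23647.

\endgroup
\end{document}
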